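# The set covering polyhedron of circulant matrices: How often do minor inequalities suffice?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set covering polyhedron of a circulant matrix $C_n^k$ is described by boolean, rank and row family inequalities, while the older class of minor inequalities is in general not enough. We ask how often the difference matters when the cost vector is uniformly distributed on the standard simplex. For fixed $k\ge4$ and large $n$, we prove that the boolean, rank and minor inequalities miss the integer optimum with probability $\rho_3^n$, up to a factor polynomial in $n$. Here $\rho_p$ is the product of the $p+1$ largest moduli of the roots of $kt^{k+1}-(k+1)t^k-(-1)^p$. In the same sense, the probability is $\rho_{B+1}^n$ for the system of all valid inequalities with coefficients in $\{0,\dots,B\}$, $1\le B\le k-2$, and it is $\rho_5^n$ for the first Chvátal closure when $k\ge6$. For $C_{4k}^k$ we compute exactly the probability that an 11-step inequality is needed. It tends to $8e/11!$.

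**Keywords:** circulant matrix · set covering polyhedron · circulant minor · random costs

## 1 Introduction

For a $0,1$ matrix $A$ with $n$ columns and a cost vector $c\in\mathbb R^n_+$, the weighted *set covering problem* is

$$(\mathrm{SCP})\qquad \min\{c^Tx : Ax\ge\mathbf 1,\ x\in\mathbb Z^n_+\}.$$

The convex hull of its feasible solutions is the *set covering polyhedron* $Q^*(A)$. The facets of this polyhedron tell us which inequalities are needed for some cost vector. They do not tell us for how many cost vectors they are needed.

Circulant matrices $C_n^k$ are a natural place to ask this, because their description was reached through successively richer classes of inequalities. The *rank constraint* [16] was followed by the *minor inequalities* [3, 7, 8] and by the *generalized minor inequalities* [17], all of Chvátal rank at most one. The description was completed with the *row family inequalities* [4, 18]. Bianchi, Nasini, Tolomei and Torres [9] (see also [10]) showed that only row family inequalities related to circulant minors are required. For $C_{4k}^k$ they also isolated one exceptional class of facets, the *11-step inequalities*.

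In this paper we compare these classes quantitatively. A system of valid inequalities *fails* at $c$ if the minimum of $c^Tx$ over the system is smaller than the optimum of SCP. Its *failure probability* is the fraction of the simplex $\{c\ge0:\mathbf 1^Tc=1\}$ on which it fails. For fixed $k$ and large $n$, we determine the failure probability of the following systems up to a factor polynomial in $n$. The numbers $1=\rho_1>\rho_2>\dots>\rho_k$ are explicit algebraic numbers depending on $k$.

| Added to the boolean inequalities | Range | Failure probability |
|---|---|---|
| rank and minor inequalities | $k\ge4$ | $\rho_3^n$ |
| rank and generalized minor inequalities, or all Chvátal–Gomory cuts | $k\ge6$ | $\rho_5^n$ |
| all valid inequalities with coefficients in $\{0,\dots,B\}$ | $1\le B\le k-2$ | $\rho_{B+1}^n$ |

For smaller $k$, or larger $B$, these systems never fail. For $k=6$, the base of the exponential is about $0.749$ for the linear relaxation, $0.533$ with the minor inequalities, and $0.249$ with the generalized ones. For the 11-step inequalities we obtain an exact formula, valid for every $k\ge2$.

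Classes of cuts have been compared in the worst case, for instance by Goemans [13], and on average, for two-row relaxations, by Basu, Cornuéjols and Molinaro [6]. Our distribution of costs is equivalent to independent exponential costs. For these, the asymptotic optimal value in the case $k=2$ follows from Gamarnik, Nowicki and Swirszcz [12]. We know of no earlier estimate for any of the probabilities in the table.

The proofs avoid the vertices of the strengthened systems. We show that a system can only fail if it omits a row family inequality attached to a nearly optimal vertex of the *linear* relaxation. We then show that being nearly optimal in this sense is at most polynomially more likely than being optimal. For the lower bounds, we construct points that satisfy all the inequalities in question and remain tight at all but a bounded number of the constraints of an optimal basis.

Section 2 fixes the notation and recalls the classes of inequalities. Section 3 describes the optimal bases of the linear relaxation by means of circuits. The upper bounds are obtained in Section 4. Section 5 contains the lower bounds, the main theorem and the case of $C_{4k}^k$. The proofs of the auxiliary results are collected in the Appendix.

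## 2 Preliminaries

Let $2\le k\le n-2$, and let the indices in $[n]=\{1,\dots,n\}$ be taken modulo $n$. We write $R^j$ for the set $\{j+1,\dots,j+k\}$ and for its incidence vector. These vectors are the rows of $C_n^k$. A *cover* is a subset of $[n]$ meeting every row. The unit vectors are denoted by $\mathbf e^j$, and the incidence vector of a set $U$ by $\chi_U$.

The *boolean inequalities* $x\ge0$, $C_n^kx\ge\mathbf 1$ define a polyhedron $Q$ with integer hull $Q^*$. The minima of $c^Tx$ over $Q$ and $Q^*$ are $\mathrm{LP}(c)$ and $\mathrm{IP}(c)$. We put $\sigma_j(x)=x(R^j)-1$ and $\sigma_F(x)=\sum_{j\in F}\sigma_j(x)$, and we call $\beta(x)=\mathbf 1^Tx$ the *level* of $x$. The *rank constraint* is $\beta(x)\ge\lceil n/k\rceil$. The following fact goes back to Bartholdi, Orlin and Ratliff [5].

**Theorem 1** ([10, Lemma 3.1]). *Every point of $Q$ with integer level belongs to $Q^*$.*

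Let $D$ be the digraph on $[n]$ with *row arcs* $(j,j+k)$ and *$(-1)$-arcs* $(j,j-1)$. It is the digraph of [9] without its $(+1)$-arcs. Assign the vector $R^j$ to $(j,j+k)$ and the vector $-\mathbf e^j$ to $(j,j-1)$, changing the sign when an arc is traversed backwards. The vectors along a closed walk add up to an integer multiple of $\mathbf 1$, as one sees by lifting the walk to $\mathbb Z$.

For a simple directed circuit $\Gamma$, let $F$ and $W$ be the sets of tails of its row arcs and of its $(-1)$-arcs, and let $s=|F|$. Then

$$\sum_{j\in F}R^j-\chi_W=p\mathbf 1,\qquad |W|=ks-pn, \tag{1}$$

where $p$ is the *winding number* of $\Gamma$. We call $(s,p)$ the *type* of $\Gamma$.

A nonempty set $U\subseteq[n]$ is *$p$-regular* if $|R^j\cap U|=p$ for all $j\in U$. In that case, contracting the columns outside $U$ leaves the circulant minor $C_{|U|}^p$.

If $\Gamma$ has winding number $p\ge2$, then $F$ is $p$-regular and $\gcd(s,p)=1$ (see [9], or Lemma 1 below). Write $s=qp+r$ with $0<r<p$. The row family inequality associated with $\Gamma$, or *$\Gamma$-inequality*, is

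$$r\beta(x)+x(W)\ge r(q+1). \tag{2}$$

By (1) we have $\sigma_F(x)-x(W)=p\beta(x)-s$, so (2) is equivalent to

$$\sigma_F(x)\ge(p-r)(\beta(x)-q). \tag{3}$$

A point of $Q$ satisfies (2) if its level is at least $q+1$, and (3) if its level is at most $q$. Hence the inequality is valid for $Q^*$.

Given any circulant minor $C_s^p$, let $W$ be the set of columns lying in $p+1$ of the $s$ rows that form it. Its *generalized minor inequalities* are

$$l\beta(x)+x(W)\ge\lceil ls/p\rceil,\qquad 1\le l\le p-1. \tag{4}$$

The case $l=1$ is the *minor inequality*. All of them are Chvátal–Gomory cuts for $Q$ [17, Corollary 3.7]. Note that (2) coincides with (4) for $l=r$ whenever $r\in\{1,p-1\}$.

A *relaxation* is a convex set $P$ with $Q^*\subseteq P\subseteq Q$. It *fails* at $c$ if $c^Tx<\mathrm{IP}(c)$ for some $x\in P$. Failure is invariant under scaling of $c$. We may therefore compute the failure probability $\pi(P)$ with $c_1,\dots,c_n$ independent and exponential of rate one, and $\Pr$ always refers to this distribution.

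Finally, for $1\le p\le k$, let $\rho_p$ be the product of the $p+1$ largest moduli of the roots, counted with multiplicity, of

$$kt^{k+1}-(k+1)t^k-(-1)^p. \tag{5}$$

Except in Section 5.1, $k$ is fixed in all asymptotic statements, and $C$ denotes constants that depend only on $k$.

## 3 A combinatorial description of the optimal bases

For $S\subseteq[n]$, let $D_S$ be the subgraph of $D$ in which each node of $S$ keeps only its outgoing row arc, and each other node keeps only its outgoing $(-1)$-arc. We call $S$ *basic* if it is a cover and $D_S$ has exactly one circuit. This circuit is denoted by $\Gamma_S$, and its parameters are also called the parameters of $S$.

Put $\gamma^j=R^j$ for $j\in S$ and $\gamma^j=\mathbf e^j$ for $j\notin S$. Let $K_S$ be the cone generated by these $n$ vectors. The corresponding boolean inequalities are the *constraints of $S$*. Let $M$ be the matrix whose $j$-th row is $R^j$, and $M_S$ its principal submatrix indexed by $S$.

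**Lemma 1.** *Let $\emptyset\ne S\subseteq[n]$.*

*(i) All circuits of $D_S$ have the same type $(s,p)$, with $\gcd(s,p)=1$ and $0\le p\le k$. Moreover, $p\ge1$ if and only if $S$ is a cover.*

*(ii) For coprime $s,p\ge1$, taking the tails of the row arcs is a bijection from the families of $d$ node-disjoint circuits of $D$ of type $(s,p)$ onto the $dp$-regular sets with $ds$ elements.*

*(iii) If $S$ is basic, then $\det M_S=(-1)^{|S|-1}p$. Otherwise $\det M_S=0$.*

*(iv) If $S$ is basic, the point $x^S$ at which its constraints are tight is a vertex of $Q$. It has $s$ entries equal to $1/p$, and its other entries are zero.*

The form of the vertices of $Q$ is known from [3], and the equality of the types of disjoint circuits from [1, 15]. We need in addition that basic sets account for every cost vector, almost always exactly once. The device of indexing cells by principal minors, so that their volumes add up to a determinant, was used by Aluffi [2] for monomial maps.

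**Theorem 2.** *The cones $K_S$, with $S$ basic, cover $\mathbb R^n_+$, and any two of them meet in a null set. The vertex $x^S$ minimizes every $c\in K_S$ over $Q$, and $\Pr(K_S)=pk^{-|S|}$. Conditionally on $c=\sum_j\xi_j\gamma^j\in K_S$, the coordinates $\xi_j$ are independent and exponential, of rate $k$ for $j\in S$ and of rate $1$ otherwise.*

Thus almost every $c$ has a well defined basic set. Let $\nu(s,p)$ be the probability that its type is $(s,p)$. Let $N(s,p)$ be the number of $p$-regular sets with $s$ elements, and put

$$b(s,p)=N(s,p)\,k^{-s}\,(1+1/k)^{(p+1)n-(k+1)s}.$$

**Theorem 3.** *For coprime $s,p\ge1$,*

$$\nu(s,p)=p\sum_{d\ge1}(-1)^{d-1}d\,b(ds,dp). \tag{6}$$

*Moreover, the following statements hold for fixed $k$.*

*(i) $1=\rho_1>\rho_2>\dots>\rho_k=1/k$.*

*(ii) For $1\le p\le k$, the basic set of $c$ has winding number at least $p$ with probability $O(\rho_p^n)$.*

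*(iii) Let $2\le p\le k-1$ and $\gcd(r,p)=1$. There is $\delta>0$ such that, with probability $(1+o(1))\rho_p^n$, the basic set of $c$ has winding number $p$, $s\equiv r\pmod p$ and $|W|\ge\delta n$.*

## 4 Row family inequalities and cheap vertices

Given $c\ge0$, we call a basic set $S$ *cheap* if $c^Tx^S<\mathrm{IP}(c)$. Suppose that the gap $g=\mathrm{IP}(c)-\mathrm{LP}(c)$ is positive. The points of $Q$ that cost less than $\mathrm{IP}(c)$ form a convex set, and by Theorem 1 none of them has integer level. Hence there is an integer $q$ such that

$$x\in Q,\quad c^Tx<\mathrm{IP}(c)\quad\Longrightarrow\quad q<\beta(x)<q+1. \tag{7}$$

In particular, every cheap set has $p\ge2$ and $\lfloor s/p\rfloor=q$.

The next result is a version, for one cost vector, of the complete description in [9]. As in [5, 10, 11], the proof works between two consecutive integer levels.

**Theorem 4.** *Let $c\ge0$. If a relaxation satisfies the $\Gamma_S$-inequality for every cheap set $S$, then it does not fail at $c$.*

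*Proof.* We may assume $g>0$.

First observe that if $S$ is basic with $p\ge2$ and $j$ is a node of $\Gamma_S$, then $S\triangle\{j\}$ is basic. Indeed, by Lemma 1(iv) every row meets $S$ at least twice, so $S\triangle\{j\}$ is a cover. A circuit of the new digraph avoiding $j$ would be a second circuit of $D_S$, and at most one circuit passes through $j$.

Choose a basic set $S_0$ with $c\in K_{S_0}$. Starting from $\theta=0$ and $S=S_0$, we maintain a representation

$$c-\theta\mathbf 1=\sum_jy_j(\theta)R^j+\sum_jz_j(\theta)\mathbf e^j,$$

where $y\ge0$ is supported in the current basic set $S$ and $z\ge0$ is supported outside it. By (1), the equation is preserved if $y$ and $z$ move with derivatives $-\chi_F/p$ and $\chi_W/p$, where $F,W,p$ belong to $\Gamma_S$. The number $f(\theta)=\sum_jy_j(\theta)$ equals $(c-\theta\mathbf 1)^Tx^S$ and has derivative $-s/p$.

*Increasing $\theta$.* Whenever $y_j=0$ for some $j\in F$, remove $j$ from $S$. Stop as soon as $f(\theta)+(q+1)\theta=\mathrm{IP}(c)$.

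We claim that all sets used before stopping are cheap. This holds for $S_0$. Suppose that a cheap set $S$ is replaced by $S'$ at $\theta$. Then $S'$ is basic, and every point $x$ of the segment $[x^S,x^{S'}]$ satisfies $c^Tx=f(\theta)+\theta\beta(x)$. This is smaller than $\mathrm{IP}(c)$ whenever $\beta(x)\le q+1$. By (7), the segment cannot reach level $q+1$, so $S'$ is cheap.

There are finitely many removals, and $f(\theta)+(q+1)\theta$ grows at rate $1-r/p>0$. So the process stops at some $\theta^+$, and

$$\int_0^{\theta^+}\Big(1-\frac rp\Big)\,d\theta=g,\qquad y(0)\ge\int_0^{\theta^+}\frac{\chi_F}{p}\,d\theta .$$

*Decreasing $\theta$.* Start again from $\theta=0$ and $S_0$. Whenever $z_j=0$ for some $j\in W$, add $j$ to $S$. Stop as soon as $f(\theta)+q\theta=\mathrm{IP}(c)$. Since $\theta\le0$, before stopping we have $f(\theta)+\theta\beta(x)<\mathrm{IP}(c)$ whenever $\beta(x)\ge q$. As above, all the sets used are cheap. The process stops at some $\theta^-$, and

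$$\int_{\theta^-}^0\frac rp\,d\theta=g,\qquad z(0)\ge\int_{\theta^-}^0\frac{\chi_W}{p}\,d\theta .$$

Now suppose that a point $x$ of the relaxation has $c^Tx<\mathrm{IP}(c)$. By (7), $\beta(x)=q+\mu$ with $0<\mu<1$. For every circuit used above, (3) and (2) give $\sigma_F(x)\ge(p-r)\mu$ and $x(W)\ge r(1-\mu)$. Therefore

$$
\begin{aligned}
c^Tx-\mathrm{LP}(c)&=\sum_jy_j(0)\sigma_j(x)+\sum_jz_j(0)x_j\\
&\ge\int_0^{\theta^+}\frac{\sigma_F(x)}p\,d\theta+\int_{\theta^-}^0\frac{x(W)}p\,d\theta\ \ge\ \mu g+(1-\mu)g=g,
\end{aligned}
$$

a contradiction. $\square$

A cheap vertex need not be optimal, so Theorem 3 does not yet bound the failure probability. We also have to measure neighborhoods of the cones $K_S$. Let $E_\Delta=\{u\ge0:\mathbf 1^Tu\le\Delta\}$.

**Lemma 2.** *For every basic set $S$, every $\theta\ge0$ and every $\Delta>0$,*

$$\Pr(\theta\mathbf 1+K_S+E_\Delta)\le n^C\exp\Big(-n\theta+\frac{n\Delta}{4k^2}\Big)\Pr(K_S).$$

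A large gap allows a cheap vertex to be far from optimal. However, it also forces all costs to be large, which is unlikely. The next proof shows that the second effect is the stronger one.

**Theorem 5.** *Let $2\le p\le k$. If a relaxation $P$ satisfies the $\Gamma$-inequalities of all circuits whose winding number is at least $2$ and less than $p$, then $\pi(P)\le n^C\rho_p^n$.*

*Proof.* Suppose that $P$ fails at $c$. By Theorem 4 there is a cheap set with winding number at least $p$. Let $v$ be its vertex, and put $i=\lfloor ng\rfloor$, $\theta=i/n$ and $c'=c-\theta\mathbf 1$.

Every $x\in Q$ satisfies

$$c^Tx\ge\mathrm{LP}(c)+\theta(\beta(x)-q-1).$$

This is clear if $\beta(x)\le q+1$. Otherwise, take an optimal point $x^0$ of $Q$, of level $\beta_0\in(q,q+1)$. The point of level $q+1$ on the segment $[x^0,x]$ costs at least $\mathrm{IP}(c)$. Hence $c^Tx-\mathrm{LP}(c)\ge g(\beta(x)-\beta_0)/(q+1-\beta_0)$, which implies the inequality because $\theta\le g$.

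Thus $c'^Tx\ge\mathrm{LP}(c)-\theta(q+1)$ on $Q$, and in particular $c'\ge0$. On the other hand, $c'^Tv\le\mathrm{LP}(c)+g-\theta q$ by (7). It follows that

$$c'^Tv-\mathrm{LP}(c')\le g+\theta\le2(i+1)/n.$$

Write $c'=\sum_jy_jR^j+\sum_jz_j\mathbf e^j$ with $y,z\ge0$ and $\sum_jy_j=\mathrm{LP}(c')$. Then

$$\sum_jy_j\sigma_j(v)+\sum_jz_jv_j\le2(i+1)/n.$$

Every nonzero slack at $v$ is at least $1/k$, by Lemma 1. So the terms of $c'$ whose constraints are slack at $v$ add up to a vector of $E_{\Delta_i}$, where $\Delta_i=2k^2(i+1)/n$. The remaining terms add up to a vector in the normal cone of $v$.

This normal cone is the union of the cones $K_S$ with $x^S=v$. Indeed, its interior points have $v$ as their only optimum, and the union is closed. All these sets $S$ have the same winding number, by Lemma 1(iv). We conclude that $c\in\frac in\mathbf 1+K_S+E_{\Delta_i}$ for some $i\ge0$ and some basic set $S$ of winding number at least $p$. Summing over these sets, Lemma 2 gives

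$$\pi(P)\le n^C\sum_{i\ge0}\exp\Big(-i+\frac{i+1}2\Big)\sum_S\Pr(K_S).$$

The first sum is a constant, and the second is $O(\rho_p^n)$ by Theorem 3(ii). $\square$

## 5 Failure probabilities for SCP on circulant matrices

For the lower bounds we construct two points that satisfy the $\Gamma_S$-inequality with equality. Any valid inequality that is tight at both of them and cuts off $x^S$ must have large coefficients.

**Lemma 3.** *Fix $\delta>0$ and let $n\ge k^2/\delta$. Let $S$ be a basic set with $p\ge2$, $s=qp+r$ and $|W|\ge\delta n$, and let $v=x^S$. There are points $x^-,x^+\in Q^*\cap\frac1{kp^2}\mathbb Z^n$, of levels $q$ and $q+1$, with the following properties.*

*(i) $\sigma_F(x^-)=0$ and $x^+(W)=0$.*

*(ii) At most $C_0=k+k^3/\delta$ constraints of $S$ are slack at $x^-$ or at $x^+$, and these slacks are at most $1$.*

*(iii) Let $a^Tx\ge\alpha$ be valid for $Q^*$, with $a\in\mathbb Z^n$. If it is tight at $x^-$ and $x^+$ and violated by $v$, then $\max_ja_j>r$ and $\alpha-a^Tv\ge r(p-r)/p$.*

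*Proof.* Choose $u$ with $v_u>0$, and put $x^+=v+(1-r/p)\mathbf e^u$. Since $u\in S$, the only constraints of $S$ that are slack at $x^+$ are rows containing $u$. There are at most $k$ of them.

To define $x^-$, let $m=|W|$, so that $m\ge kp$. Choose $G:\mathbb Z\to\mathbb Z$ with $G(j)-G(j-1)=kpv_j-p$. Then

$$G(j+n)=G(j)+m,\qquad G(j+k)-G(j)=kp\,\sigma_j(v).$$

For $\tau\in\mathbb Z$, define $d^\tau\in\mathbb Z^n$ by

$$d^\tau_j=\Big\lfloor\frac{G(j-1)-\tau}{m}\Big\rfloor-\Big\lfloor\frac{G(j)-\tau}{m}\Big\rfloor .$$

This vector depends only on $\tau$ modulo $m$, and it has level $-1$.

If $v_j=0$, then $d_j^\tau\ne0$ for exactly $p$ residues $\tau$. By averaging, there is a set $J$ of $kp$ consecutive integers such that at most $kp^2n/m\le k^3/\delta$ indices $j$ satisfy $v_j=0$ and $d^\tau_j\ne0$ for some $\tau\in J$.

For $\lambda\in[0,\frac1{kp}]^J$, let

$$x(\lambda)=v+\sum_{\tau\in J}\lambda_\tau d^\tau,\qquad \Psi(t)=\sum_{\tau\in J}\lambda_\tau\Big\lfloor\frac{t-\tau}m\Big\rfloor .$$

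The elements of $J$ are distinct modulo $m$, so $0\le\Psi(t+1)-\Psi(t)\le\frac1{kp}$ for all $t\in\mathbb Z$. Since $x_j(\lambda)=v_j-\Psi(G(j))+\Psi(G(j-1))$, we obtain:

- if $v_j=0$, then $0\le x_j(\lambda)\le1/k$;
- if $v_j=1/p$, then $x_j(\lambda)\ge\frac1p-\frac{k-p}{kp}>0$;
- for every $j$, $0\le\sigma_j(x(\lambda))\le\sigma_j(v)$.

Hence $x(\lambda)\in Q$. Let $x^-=x(\lambda^*)$, where all entries of $\lambda^*$ equal $r/(kp^2)$. Its level is $s/p-r/p=q$. Both $x^-$ and $x^+$ belong to $Q^*$ by Theorem 1, and (i) and (ii) follow from the construction.

For (iii), note that $x(\lambda)\in Q^*$ whenever $\sum_\tau\lambda_\tau=r/p$. Among these points, $a^Tx(\lambda)$ is minimized at $\lambda^*$, which is interior to the box. So $a^Td^\tau$ takes the same integer value $\kappa$ for all $\tau\in J$. Tightness at $x^+$ and at $x^-$ now gives

$$0<\alpha-a^Tv=\frac{p-r}p\,a_u=\frac rp\,\kappa .$$

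As $\gcd(r,p-r)=1$, the number $a_u$ is a positive multiple of $r$. This proves the bound on $\alpha-a^Tv$.

Finally, all points $v+(1-r/p)\mathbf e^j$ belong to $Q^*$, so $a_j\ge a_u\ge r$ for all $j$. We cannot have $a=r\mathbf 1$, because the inequality is tight at two different levels. Hence $\max_ja_j>r$. $\square$

**Theorem 6.** *Let $2\le p\le k-1$, $0<r<p$ and $\gcd(r,p)=1$. Let $P$ be obtained from $Q$ by adding valid inequalities $a^Tx\ge\alpha$ with integer data, each of which satisfies*

$$\max_ja_j\le r\qquad\text{or}\qquad\alpha-\mathrm{LP}(a)<\frac{r(p-r)}p .$$

*Then $\pi(P)\ge n^{-C}\rho_p^n$ for all large $n$.*

*Proof.* Take $\delta$ from Theorem 3(iii), and let $S$ be any basic set of the kind described there. It suffices to show that $P$ fails with probability at least $n^{-C}$, conditionally on $c\in K_S$. With the points of Lemma 3, put

$$\bar x=\frac{x^-+x^+}2,\qquad x^*=(1-\varepsilon)\bar x+\varepsilon v,\qquad\varepsilon=\frac1{2k^4+1}.$$

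We first check that $x^*\in P$. Clearly $x^*\in Q$, and $x^*$ satisfies every added inequality that $v$ satisfies.

Consider an added inequality that $v$ violates. The violation is at most $k$: in the first case because $\alpha\le a^Tx^+\le a^Tv+r$, and in the second by assumption. By Lemma 3(iii), the inequality is not tight at both $x^-$ and $x^+$. Its slack at $\bar x$ is therefore at least $1/(2kp^2)\ge1/(2k^3)$. Since $(1-\varepsilon)/(2k^3)=\varepsilon k$, it holds at $x^*$.

Next, consider the affine function

$$\ell(x)=\frac{\sigma_F(x)}{p-r}+\frac{x(W)}r .$$

At an integer point of $Q$, the number $\sigma_F(x)-x(W)=p\beta(x)-s$ is at least $p-r$ or at most $-r$. Thus $\ell\ge1$ on $Q^*$. By Lemma 3(i), $\ell(x^-)=\ell(x^+)=1$. As $\ell(v)=0$, we get $\ell(x^*)=1-\varepsilon$.

Let $t_j(x)$ be the slack at $x$ of the $j$-th constraint of $S$. Then $\ell=\sum_j\ell_jt_j$ with $0\le\ell_j\le1$. For $c=\sum_j\xi_j\gamma^j\in K_S$ we have $c^Tx=\mathrm{LP}(c)+\sum_j\xi_jt_j(x)$. Consider the event

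$$n\xi_j\ge\ell_j\ \text{ for all }j,\qquad n\xi_j\le\ell_j+\frac{\varepsilon}{2C_0}\ \text{ whenever }t_j(x^*)>0 .$$

On this event, $\mathrm{IP}(c)\ge\mathrm{LP}(c)+1/n$, while Lemma 3(ii) gives $c^Tx^*\le\mathrm{LP}(c)+(1-\varepsilon/2)/n$. So $P$ fails. By Theorem 2, the conditional probability of the event is at least

$$\exp(-k)\Big(1-\exp\Big(-\frac{\varepsilon}{2C_0n}\Big)\Big)^{C_0}\ge n^{-C}.\qquad\square$$

We can now combine the two bounds. Write $\pi(P)\approx\rho^n$ if $n^{-C}\rho^n\le\pi(P)\le n^C\rho^n$ for all large $n$.

**Theorem 7.** *Fix $k$, and let $P$ be defined by the boolean inequalities of $C_n^k$ together with one of the following systems.*

*(i) All valid inequalities with coefficients in $\{0,\dots,B\}$, where $1\le B\le k-2$. Then $\pi(P)\approx\rho_{B+1}^n$. The same holds if only the $\Gamma$-inequalities of winding number at most $B$ are added.*

*(ii) The rank constraint and the minor inequalities, where $k\ge4$. Then $\pi(P)\approx\rho_3^n$.*

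*(iii) The rank constraint and the generalized minor inequalities, where $k\ge6$. Then $\pi(P)\approx\rho_5^n$. The same holds for the first Chvátal closure of $Q$.*

*Proof.* (i) A $\Gamma$-inequality of winding number at most $B$ has coefficients at most $B$. The right-hand sides of the other inequalities may be taken to be integers. Apply Theorem 5 with $p=B+1$, and Theorem 6 with $p=B+1$ and $r=B$.

(ii) The $\Gamma$-inequalities of winding number $2$ are minor inequalities. So this system lies between the two systems of (i) for $B=2$.

(iii) A circuit of winding number $p\in\{2,3,4\}$ has $r\in\{1,p-1\}$. Its inequality is therefore a generalized minor inequality, and Theorem 5 applies with $p=5$. Every Chvátal–Gomory cut satisfies $\alpha-\mathrm{LP}(a)<1<6/5$, so Theorem 6 applies with $p=5$ and $r=2$. $\square$

*Remark 1.* The ranges in Theorem 7 cannot be extended. Winding numbers are at most $k$, and a circuit of winding number $k$ has $F=[n]$, so that (2) is a multiple of the rank constraint. By Theorem 4, the first system in (i) never fails if $B\ge k-1$. The same is true in (ii) if $k\le3$, and in (iii) if $k\le5$.

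*Remark 2.* By (i) with $B=2$, the minors $C_s^2$ with $s$ odd already give the rate $\rho_3$. Adding all other valid inequalities with coefficients in $\{0,1,2\}$ improves the failure probability by at most a polynomial factor. We have not determined the polynomial factors in Theorem 7.

### 5.1 The 11-step inequalities of $C_{4k}^k$

Let $n=4k$, and consider a circuit with $p\ge2$. By (1), $|W|=(s-4p)k$. Since $|W|<4k$ and $\gcd(s,p)=1$, we have $s-4p\in\{1,2,3\}$. Hence $q=4$, except for the type $(11,2)$, where $q=5$.

In the first case (2) has right-hand side $5r$, and following [8, 9] we call it a *5-inequality*. In the second case we obtain the *11-step inequalities* of [9].

**Theorem 8.** *For every $k\ge2$, the relaxation of $Q^*(C_{4k}^k)$ defined by the boolean inequalities and the 5-inequalities has failure probability*

$$8\binom k{11}k^{-11}\Big(1+\frac1k\Big)^{k-11}.$$

*As $k\to\infty$, this tends to $8e/11!$, which is about $5.4\cdot10^{-7}$.*

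*Proof.* Suppose that the basic set $S$ of $c$ does not have type $(11,2)$. Then either $x^S$ is integral, or (7) holds with $q=4$. In both cases the relaxation does not fail, by Theorem 4.

If $S$ has type $(11,2)$, then $x^S$ has level $11/2$ and satisfies all 5-inequalities. It is almost surely the only optimum over $Q$, so the relaxation fails. The failure probability is therefore $\nu(11,2)$.

Two circuits of this type cannot be disjoint, since each has $|W|=3k$. By (6), $\nu(11,2)=2b(11,2)$, and it remains to prove that $N(11,2)=4\binom k{11}$.

Lift a 2-regular set with 11 elements to an increasing sequence $(u_i)_{i\in\mathbb Z}$ with $u_{i+11}=u_i+4k$. The numbers $\delta_i=u_{i+3}-u_i-k$, indexed modulo 11, are positive integers with sum $k$. From $u_{i+12}=u_{i+1}+4k$ we get

$$u_{i+1}-u_i=\delta_i+\delta_{i+3}+\delta_{i+6}+\delta_{i+9}.$$

Conversely, take any $u_0\in[4k]$ and any eleven positive integers $\delta_i$ with sum $k$. The last formula defines an increasing sequence with $u_{i+11}=u_i+4k$, $u_{i+2}-u_i<k$ and $u_{i+3}-u_i=k+\delta_i$. This is a 2-regular set. Each set arises from 11 choices of $u_0$, so $N(11,2)=\frac{4k}{11}\binom{k-1}{10}=4\binom k{11}$. $\square$

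## 6 Appendix: Proofs of the auxiliary results

*Proof (of Lemma 1).* Let $\tilde S\subseteq\mathbb Z$ be the periodic lift of $S$. For $j\in\tilde S$, let $\phi(j)$ be the largest element of $\tilde S$ not exceeding $j+k$, and let $j^-$ be the predecessor of $j$ in $\tilde S$. The map $\phi$ is nondecreasing and commutes with translation by $n$. Its cycles modulo $n$ correspond to the circuits of $D_S$. We use the usual rotation number argument.

(i) Let $U$ be a union of $d$ cycles, lifted to an increasing sequence $(u_i)$ with $u_{i+|U|}=u_i+n$. The map $\phi$ is an increasing bijection of this sequence, so $\phi(u_i)=u_{i+h}$ for a constant $h$. By the definition of $\phi$, the set $U$ is $h$-regular, and $0\le h\le k$.

The cycles in $U$ are the orbits of $i\mapsto i+h$ modulo $|U|$. Hence $d=\gcd(|U|,h)$, and each of them has type $(|U|/d,h/d)$. Taking all cycles proves the first assertion. Moreover, $p=0$ exactly when $\phi$ has a fixed point, that is, when $S$ is not a cover.

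(ii) A family of disjoint circuits whose row arcs have tail set $U$ is contained in $D_U$, so it is determined by $U$. By the argument above, $U$ is $dp$-regular. Conversely, let $U$ be $dp$-regular with $ds$ elements. For $S=U$ we have $\phi(u_i)=u_{i+dp}$. So $D_U$ has $d$ circuits of type $(s,p)$, and they use all its row arcs.

(iii) For $w>0$, consider the functions $X$ on $\tilde S$ with $X(j+n)=wX(j)$, and the operators

$$(\nabla X)(j)=X(j)-X(j^-),\qquad(\Phi X)(j)=X(\phi(j)),\qquad(M^{(w)}X)(j)=\sum_{i\in\tilde S\cap(j,j+k]}X(i).$$

Then $M^{(w)}\nabla=\Phi-I$ and $M^{(1)}=M_S$. We have $\det\nabla=1-w^{-1}$. If $D_S$ has $d$ circuits, then $\det(I-\Phi)=(1-w^p)^d$. Therefore

$$\det M_S=\lim_{w\to1}(-1)^{|S|}\frac{(1-w^p)^d}{1-w^{-1}},$$

which is $(-1)^{|S|-1}p$ if $d=1$, and $0$ otherwise.

(iv) Let $(u_i)$ be the lift of the only cycle. For each $j\in\tilde S$ there is an integer $\iota(j)$ such that $\phi^l(j)=u_{\iota(j)+lp}$ for all large $l$. The function $\iota$ is nondecreasing, and

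$$\iota(u_i)=i,\qquad\iota(\phi(j))=\iota(j)+p,\qquad\iota(j+n)=\iota(j)+s.$$

Put $x_j=(\iota(j)-\iota(j^-))/p$ for $j\in S$, and $x_j=0$ otherwise. Since $\iota$ is onto $\mathbb Z$, the vector $x$ has $s$ entries $1/p$ and no other nonzero entries. Also, $x(R^j)=1$ for $j\in S$.

Any row $R^i$ contains $R^j\cap S$, where $j$ is the last element of $\tilde S$ with $j\le i$. Thus $x\in Q$, and it is a vertex by (iii). $\square$

*Proof (of Theorem 2).* Let $c>0$. We use the standard construction of a min-plus eigenvector. Consider the digraph on $[n]$ with arcs $(j-l,j)$, $1\le l\le k$, of cost $c_j$ and length $l$. Let $\lambda>0$ be the minimum ratio of cost to length over its circuits.

For the weights $c_j-\lambda l$ there is no negative circuit, and some circuit has weight zero. Let $h_0(j)$ be the distance to $j$ from a fixed node of that circuit. For $j\in\mathbb Z$ put

$$h(j)=h_0(j)+\lambda j,\qquad H(j)=\min\{h(j),\dots,h(j+k-1)\}.$$

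The Bellman equations hold at every node, including the source, because it lies on a circuit of weight zero. They read $h(j)=c_j+H(j-k)$.

Define the $n$-periodic sequences $y_j=H(j+1)-H(j)$ and $z_j=h(j)-H(j)$. Then $z\ge0$, and $y\ge0$ because $h(j+k)>H(j)$. If $y_j>0$, the minimum defining $H(j)$ is attained at $j$, so $z_j=0$. Finally,

$$\sum_{i=j-k}^{j-1}y_i+z_j=h(j)-H(j-k)=c_j,\qquad\sum_{j\in[n]}y_j=\lambda n>0 .$$

Thus $c\in K_S$, where $S\ne\emptyset$ is the support of $y$.

The generators of $K_S$ have determinant $\pm\det M_S$, so the cones of nonempty nonbasic sets have lower dimension. The finitely many closed cones of basic sets therefore cover $\mathbb R^n_+$. The optimality of $x^S$ follows from complementary slackness.

In the coordinates $\xi$, the density on $K_S$ is $p\exp(-k\sum_{j\in S}\xi_j-\sum_{j\notin S}\xi_j)$. This gives $\Pr(K_S)$ and the conditional law. By Lemma 1(iii),

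$$\sum_{S\text{ basic}}pk^{-|S|}=1-\det(I-M/k)=1,$$

since $M\mathbf 1=k\mathbf 1$. Hence the overlaps are null sets. $\square$

*Proof (of Theorem 3).* Let $z(S)$ be the number of circuits of type $(s,p)$ in $D_S$. By Lemma 1(i), $S$ is basic of this type exactly when $z(S)=1$. The indicator of this condition is $\sum_{d\ge1}(-1)^{d-1}d\binom{z(S)}d$.

A given family of $d$ disjoint circuits of type $(s,p)$ lies in $D_S$ exactly when $S$ contains $ds$ prescribed nodes and avoids $d(ks-pn)$ others. By Lemma 1(ii),

$$\sum_Sk^{-|S|}\binom{z(S)}d=b(ds,dp).$$

Together with Theorem 2, this proves (6). It also shows that $\nu(s,p)\le p\,b(s,p)$.

*The transfer matrix.* Let $1\le p\le k$. A set $U$ is $p$-regular if and only if any $k$ consecutive nodes contain at least $p$ of its elements, and any $k+1$ consecutive nodes contain at most $p+1$.

Define the state $\Sigma_j$ as $\{i\in\{1,\dots,k\}:j+i\in U\}$, with the element $0$ added if this set has only $p$ elements. Each state is a $(p+1)$-subset of $\{0,\dots,k\}$. In passing from $\Sigma_j$ to $\Sigma_{j+1}$, all positive elements decrease by one, and one of three cases occurs:

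- (a) $0\notin\Sigma_j$. We give this step weight $1$.
- (b) $0\in\Sigma_j$ and $j+k+1\in U$. The element $0$ becomes $k$, and the weight is $\zeta/k$.
- (c) $0\in\Sigma_j$ and $j+k+1\notin U$, which requires $1\notin\Sigma_j$. The element $0$ stays, and the weight is $1+1/k$.

This is a bijection between the $p$-regular sets and the closed walks of length $n$ made of such steps. If $|U|=s$, double counting shows that the steps (a), (b) and (c) occur $ks-pn$, $s$ and $(p+1)n-(k+1)s$ times. So the weighted adjacency matrix $T_p(\zeta)$ satisfies

$$\operatorname{tr}T_p(\zeta)^n=\sum_sb(s,p)\zeta^s. \tag{8}$$

Up to transposition, $T_p(\zeta)$ is the $(p+1)$-th exterior power of the linear map given on a basis $f_0,\dots,f_k$ by

$$f_i\mapsto f_{i-1}\quad(1\le i\le k),\qquad f_0\mapsto\Big(1+\frac1k\Big)f_0+(-1)^p\frac\zeta k\,f_k .$$

The characteristic polynomial of this map is $t^{k+1}-(1+1/k)t^k-(-1)^p\zeta/k$. Hence $\rho_p$ is the spectral radius of $T_p(1)$.

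(i) For odd $p$, the polynomial (5) equals $(t-1)^2(1+2t+\dots+kt^{k-1})$. By the Eneström–Kakeya theorem, the roots of the second factor have modulus at most $(k-1)/k$. In particular, $\rho_1=1$.

For even $p$, consider the equation $t^k(kt-k-1)=\eta$ with $0\le\eta\le1$. On the unit circle, its left side has modulus greater than $1$, except at $t=1$, where it equals $-1$. So no root crosses the circle as $\eta$ goes from $0$ to $1$, and (5) has $k$ roots inside it.

In both cases, the third largest modulus of a root is less than $1$. For $1\le p<k$, the number $\rho_{p+1}$ is thus the spectral radius of $T_p(-1)$ times a factor less than $1$. That spectral radius is at most $\rho_p$, because $T_p(-1)$ is dominated entrywise in absolute value by $T_p(1)$. Hence $\rho_{p+1}<\rho_p$. The product of all the moduli is $\rho_k=1/k$.

(ii) This follows from $\nu(s,p)\le p\,b(s,p)$, (8) and (i).

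(iii) We first show that $T_p(1)$ is irreducible. Steps (a) and (b) rotate a state modulo $k+1$, and one of them is always available, so every rotation is realized by a walk. Step (c), combined with rotations, replaces any element $i$ by $i+1$ if that position is free. These moves take any state to $\{k-p,\dots,k\}$. This is a rotation of $\{0,\dots,p\}$, from which they reach every state.

If $p/k\le s/n\le(p+1)/(k+1)$, then $\{\lfloor in/s\rfloor:1\le i\le s\}$ is $p$-regular. Since $p<k$, for every large $n$ there are two consecutive values of $s$ with $b(s,p)>0$. In particular $T_p(1)$ is primitive, and $\operatorname{tr}T_p(1)^n=(1+o(1))\rho_p^n$.

Suppose that $|\zeta|=1$ and that $T_p(\zeta)$ also has spectral radius $\rho_p$. By Wielandt's theorem [14, Section 8.4], $T_p(\zeta)$ is then similar to $\omega T_p(1)$ for some $\omega$ with $|\omega|=1$. So $|\sum_sb(s,p)\zeta^s|=\sum_sb(s,p)$, and the two consecutive values of $s$ force $\zeta=1$. Averaging $\zeta^{-r}$ times (8) over the $p$-th roots of unity therefore gives

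$$\sum_{s\equiv r\ (\mathrm{mod}\ p)}b(s,p)=\frac{1+o(1)}p\,\rho_p^n .$$

The terms with $d\ge2$ in (6) contribute $O(\rho_{p+1}^n)$ in total. Hence the winding number is $p$ and $s\equiv r\pmod p$ with probability $(1+o(1))\rho_p^n$.

Finally, halve the weight of the steps (a). By irreducibility, the spectral radius drops to some $\rho'<\rho_p$. The types with $ks-pn<\delta n$ thus have total probability $O((2^\delta\rho')^n)$, which is $o(\rho_p^n)$ for small $\delta$. $\square$

*Proof (of Lemma 2).* We first express the vectors of $E_\Delta$ in the basis $\gamma^1,\dots,\gamma^n$. Fix a node $o$ of $\Gamma_S$. Deleting the arc that leaves $o$ turns $D_S$ into a tree directed towards $o$. Let $\psi^j$ be the sum of the arc vectors on the path from $j$ to $o$. Its entries lie between $-1$ and $k$.

The closed walk through $j-1$, $j$ and $o$ gives $\mathbf e^j+\psi^j-\psi^{j-1}=w_j\mathbf 1$. Looking at a coordinate other than $j$, we see that $|w_j|\le k+1$. So every $u\in E_\Delta$ can be written as

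$$u=\sum_j(u_{j+1}-u_j)\psi^j+\kappa(u)\mathbf 1,\qquad \kappa(u)=\sum_jw_ju_j,\quad|\kappa(u)|\le(k+1)\Delta .$$

Let $T_i$ be the set of nodes whose path to $o$ uses the arc leaving $i$, with $T_o=\emptyset$. By (1), the coefficient of $\gamma^i$ in $u$ is, up to a sign depending only on $i$,

$$\sum_{j\in T_i}u_{j+1}-\sum_{j\in T_i}u_j+\begin{cases}\kappa(u)/p&\text{if $i$ is a node of }\Gamma_S,\\0&\text{otherwise.}\end{cases} \tag{9}$$

List the nodes in depth-first order $j_1,\dots,j_n$, so that every $T_i$ is an interval. The partial sums of $(u_{j_l})_l$ and of $(u_{j_l+1})_l$ form two nondecreasing sequences in $[0,\Delta]$.

Put $L=20k^3$. Call two vectors of $E_\Delta$ equivalent if these two sequences and the value of $\kappa$ agree after rounding down to multiples of $\Delta/L$. There are at most $(n+1)^{2L}(2(k+1)L+1)\le n^C$ classes.

By (9), the coefficients of equivalent vectors differ by at most $5\Delta/L$. Hence, if $u'$ is a fixed representative of the class of $u$,

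$$\theta\mathbf 1+K_S+u\ \subseteq\ K_S+a,\qquad\text{where }a=\theta\mathbf 1+u'-\frac{5\Delta}L\sum_j\gamma^j .$$

The density of $c$ is at most $\exp(-\mathbf 1^Tc)$ on all of $\mathbb R^n$, with equality on $K_S$. Therefore $\Pr(K_S+a)\le\exp(-\mathbf 1^Ta)\Pr(K_S)$. Since

$$\mathbf 1^Ta\ge n\theta-\frac{5kn\Delta}{L}=n\theta-\frac{n\Delta}{4k^2},$$

summing over the classes proves the lemma. $\square$
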